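# A One-Sided Value Approximation Scheme for Random and Shuffled MAX-3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge2$ and a density $\rho$, and let $\mu(\rho)n$ be the asymptotic optimum of random MAX-$k$SAT with $n$ variables and $\rho n$ clauses. Take an arbitrary clause structure and permute its variable occurrences at random inside arbitrary groups of sufficiently large constant size. Then let an adversary choose all the signs. We prove that, with probability at least $1-e^{-Cn}$, every resulting formula whose bounded-radius statistics are close to those of a random formula has an assignment satisfying $(\mu(\rho)-\varepsilon)n$ clauses. The constant $C$ can be made arbitrarily large by enlarging the groups.

For each $\varepsilon$ this gives a linear time $(1+\varepsilon)$-approximation of the value of random MAX-3SAT at every fixed density. For all but an $e^{-\omega(n)}$ fraction of clause structures, no choice of signs makes the algorithm overestimate. The proof does not find the assignment, and its constants are not explicit.

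## 1 Introduction

Fernandez de la Vega and Karpinski [FK07] approximated random MAX-3SAT within 1.0957 at every density, and Interian [I04] obtained a better constant. The paper [FK07] also introduced *value approximation algorithms*, which output only a number. It asked whether they can reach every ratio above 1 (a VPTAS), and suggested that this would need stronger concentration results.

Read literally, that question is settled by the existence of a limiting optimum [BGT13], which is now given by the Mézard–Parisi formula [P26a, P26b]. An algorithm can simply look the answer up. But such an algorithm never reads its input, so its answer gives no assurance about a formula that someone has selected or altered.

Feige's hypothesis [F02] asserts that useful *upper* bounds on the optimum cannot be certified efficiently. We study *lower* bounds. They are normally justified by exhibiting an assignment, and for large $k$ nearly optimal assignments appear to be hard to find [BH21]. We show that counting small neighborhoods justifies the optimal lower bound, outside a set of formulas of superexponentially small probability. This holds at every density and for every $k\ge2$. It tolerates adversarial signs, and it needs only a bounded amount of randomness per clause.

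The closest earlier work is that of Castellana and Zdeborová [CZ10] on adversarial signs. Their nonrigorous cavity calculation suggests that long-range correlations among the signs do not help the adversary. We prove a statement of this kind for the local statistics of the uniform model, although we do not determine the worst signing. Large deviations of the optimum in Gaussian mean-field models are studied in [CGKLM26]. A second moment criterion for realizing a process on a random regular graph is given in [BBS22].

Several tools are borrowed.

- The interpolation comes from [FL03, BGT13].
- Our layered formulas are spatially coupled in the sense of [HMU13]. The averaging over offsets is related to the shift argument of [YJNP12].
- Upgrading a subexponential probability by concentration goes back to [F90].
- The entropy argument of Section 5.2 resembles correlation rounding [RT12].
- The use of many nearly orthogonal replicas recalls [S18].

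## 2 Random, Typical and Shuffled Instances

Fix $k\ge2$. A formula $F$ has $n$ variables and $m$ clauses, each clause having $k$ numbered *positions*. Its *skeleton* says which variable fills each position. Its *signing* gives each position a sign $s=\pm1$. An assignment $x\in\{\pm1\}^n$, whose entries we call spins, violates a clause if $sx_u=-1$ at each position, where $u$ is the variable there. We write $m(F)$ for the maximum number of satisfied clauses.

In the *random formula of density* $\rho$ we have $m=\lfloor\rho n\rfloor$, and all variables and signs are independent and uniform. "Whp" means with probability tending to 1.

Let $Z_\beta=\sum_x e^{-\beta\,\#\{\text{clauses violated by }x\}}$. We use the following known facts ([BGT13]; see also [P26b, Theorem 2.1 and (2.10)]). For all $k\ge2$ and $\rho,\beta>0$, the limits
$$\mu(\rho)=\lim_{n\to\infty} \frac{\mathbb E\,m(F)}n,\qquad \varphi(\rho,\beta)=\lim_{n\to\infty}\frac{\mathbb E\log Z_\beta}n$$
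exist, and they are unchanged if $m$ is Poisson with mean $\rho n$. Both random quantities are concentrated, since one clause changes them by a bounded amount. Clearly $\mu$ is nondecreasing and 1-Lipschitz, and $\varphi(\rho,\beta)\ge-\beta(\rho-\mu(\rho))$.

The *factor graph* has the variables and clauses as nodes. It has one edge per position, marked with its number and sign. Around a uniform variable, the random factor graph converges to a Galton–Watson tree $\mathbb T$. In this tree each variable has Poisson$(k\rho)$ child clauses, each clause has $k-1$ child variables, and the marks are uniform.

We call $F$ **$(\rho,R,\delta)$-typical** if $|m/n-\rho|\le\delta$ and the radius-$R$ ball around a uniform variable of $F$ has a law within total variation distance $\delta$ of the corresponding law in $\mathbb T$.

Take any skeleton and any partition of its positions into groups of size at least $K$. Permute the contents of each group uniformly and independently. We call the result a **$K$-shuffle**. A random skeleton conditioned on its degrees is the special case of a single group.

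## 3 Main Result

**Theorem.** *For all $k\ge2$ and $\rho,\varepsilon>0$ there are $R$ and $\delta>0$ such that, for every $C>0$, there is a $K$ with the following property. Every $K$-shuffle on $n$ variables produces, with probability at least $1-e^{-Cn}$, a skeleton on which every $(\rho,R,\delta)$-typical formula $F$ satisfies*
$$m(F)\ge(\mu(\rho)-\varepsilon)\,n .$$

For an example with small groups, start from *any* typical formula, take $K$ disjoint copies, and shuffle the $K$ copies of each position. This random lift is again typical, so the theorem applies to it.

Some local hypothesis is necessary. With probability $e^{-O(n)}$ all the clauses of a random formula fall on a small fraction of the variables, and the optimum is then close to $(1-2^{-k})m$.

There is also no matching upper bound. On a random skeleton, choose the signs uniformly subject to each clause having an odd number of true literals under a hidden uniform assignment. The formula is whp typical, and it is satisfiable at every density.

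The proof has two independent parts. Section 4 encodes a nearly optimal assignment in a finite system of local conversations, which we call a protocol. Section 5 shows that every such system can be realized on a shuffle. The algorithm is given in Section 6.

## 4 A Nearly Optimal Protocol

### 4.1 Classes and Devices

A *class* is a probability law $\pi$ on sequences of letters of a fixed length, over finite alphabets. The sequences are called *transcripts*. Each place in the sequence is assigned to a speaker, either the variable or the clause.

A *device* is meant for a variable node or for a clause node. It has finitely many *ports*, each with a class, and a linear order on all their letters that extends the order of each port. A letter is *incoming* if its speaker is the other kind of node, and *outgoing* otherwise. The device is a joint law $Q$ of its transcripts with two properties.

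**(D1)** The transcript at each port has the law of its class.

**(D2)** The conditional law of an incoming letter, given all earlier letters of the device, depends only on the earlier letters of its own port.

No common order is required for different nodes. On a finite graph the dependencies can run around cycles, so a protocol cannot simply be executed.

To *decorate* a factor graph, order the edges at each variable uniformly at random and give each edge an independent uniform *offset* $\Delta\in\{1,\dots,w\}$. The orders serve only to remove automorphisms.

**Proposition 1.** *For every $\varepsilon>0$ there are $w$ and $r_0$ and rules on the decorated tree $\mathbb T$ that give*

- *each edge a class and a function from its transcripts to $\{\pm1\}$, called the value, both determined by the radius-$r_0$ ball around the edge;*
- *each node a device whose ports have the classes of its edges, determined by the radius-$(r_0+1)$ ball around the node.*

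*When the transcripts at the root are drawn from its device,*
$$\rho\Pr(\text{the values satisfy the root clause})-\mathbb E\big[\deg(o)\,\mathbf 1\{\text{the values at }o\text{ differ}\}\big]\ge\mu(\rho)-\varepsilon.\tag{1}$$
*Here the first term uses the tree rooted at a clause, and the second uses the tree rooted at a variable $o$.*

The rest of this section proves Proposition 1.

### 4.2 Layered Formulas

A *process* is a law of $(\mathbb T,X)$, where $X$ is an assignment on the ordered tree, that is a local weak limit of finite formulas with assignments. Such laws are unimodular [AL07]. They therefore have versions rooted at a clause and at an edge, and the conditional law of $X$ given the tree does not depend on the root.

We add offsets independently of $(\mathbb T,X)$. Define heights by $z(u)=z(a)+\Delta$ whenever a variable $u$ is joined to a clause $a$ by an edge of offset $\Delta$. The clause of the root edge has height 0. Let $X'$ and $X''$ be the spins on the two sides of the root edge. Mutual information between spins is computed with the decorated tree fixed, and $\mathbb E$ then averages over the tree.

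**Lemma 1.** *For every $\varepsilon>0$ there is $\beta$ such that, for every $w\ge2$, some process has these properties.*

*(a) The root clause is satisfied with probability at least $(\mu(\rho)-\varepsilon)/\rho$.*

*(b) $\mathbb E\,I(X';X'')\le\beta$.*

*(c) $\mathbb E\,I(X'_{\le-A};X''_{\le-A})\to0$ as $A\to\infty$, where the subscript keeps the spins of height at most $-A$.*

**Proof.** Put $\eta=\varepsilon/2$, $\beta=2\log2/\varepsilon$ and $\rho^+=\rho+\eta$. Take $L>w$ layers, indexed by $\mathbb Z_L$, with $n$ variables each. Consider three kinds of clauses, all with uniform signs.

- A *flat* clause takes all its variables uniformly from one uniform layer.
- A *banded* clause has a uniform layer $z$ and independent uniform offsets $\Delta_i$. Its $i$-th variable is uniform in layer $z+\Delta_i$.
- A *free* clause takes its variables uniformly from all the layers.

*Step 1: interpolation.* Keep $L$ fixed. Write $\langle\cdot\rangle$ for the average over independent samples $x^1,x^2,\dots$, called replicas, from the Gibbs measure at inverse temperature $\beta$. Adding a clause $a$ changes $\log Z_\beta$ by
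$$-\sum_{\ell\ge1}\frac{(1-e^{-\beta})^\ell}{\ell}\big\langle\mathbf 1\{x^1,\dots,x^\ell\text{ all violate }a\}\big\rangle .$$
Given $\ell$ replicas, let $q_z$ be the fraction of literals of layer $z$ that are false in all of them. Put $\bar q_z=\frac1w\sum_{\Delta=1}^wq_{z+\Delta}$. A flat, a banded and a free clause are violated by all the replicas with respective probabilities
$$\frac1L\sum_zq_z^k\ \ge\ \frac1L\sum_z\bar q_z^{\,k}\ \ge\ \Big(\frac1L\sum_zq_z\Big)^k .$$

Let $\Phi(\alpha)$ be $\mathbb E\log Z_\beta$ with Poisson$(\alpha\rho^+nL)$ banded clauses and Poisson$((1-\alpha)\rho^+nL)$ flat ones. Then
$$\Phi'(\alpha)=\rho^+n\sum_{\ell\ge1}\frac{(1-e^{-\beta})^\ell}{\ell}\,\mathbb E\Big\langle\sum_z(q_z^k-\bar q_z^{\,k})\Big\rangle\ge0 .$$
Likewise, replacing banded clauses by free ones can only increase $\mathbb E\log Z_\beta$. The all-flat and all-free values both equal $nL\varphi(\rho^+,\beta)+o(n)$. So does every $\Phi(\alpha)$, and there are $\alpha_n\to1$ with $\Phi'(\alpha_n)=o(n)$.

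Let $F^+$ be the formula at $\alpha_n$. By strict convexity, $\sum_z(q_z^k-\bar q_z^{\,k})$ vanishes only when $q$ is constant. Hence $q_z-q_{z'}\to0$ in probability, for every $\ell$. Inclusion–exclusion over subsets of the replicas gives:

$(*)$ *Given the replicas, the law of $(sx_u^1,\dots,sx_u^\ell)$, for a uniform sign $s$ and a uniform $u$ in layer $z$, is the same for all $z$ up to $o(1)$ in probability.*

Split the banded clauses at random into a formula $F$ of density $\rho$ and a remainder $F'$ of density $\eta-o(1)$. Let $X$ be a Gibbs sample of $F^+$.

*Step 2: the layers look alike.* Fix a ball $B$ of $\mathbb T$ of even radius and spins $\xi$ on it. Let $\mathbf z$ specify the root layer and the offsets of $B$. Among the variables whose ball in $F$ is $(B,\mathbf z)$, let $f(\mathbf z)$ be the fraction on whose ball $X$ equals $\xi$.

**Claim.** *For all $\mathbf z,\mathbf z'$, we have $f(\mathbf z)-f(\mathbf z')\to0$ in probability.*

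**Proof of the claim.** It suffices to show that $\mathbb E f(\mathbf z)f(\mathbf z')$ is independent of $(\mathbf z,\mathbf z')$ up to $o(1)$. Ball counts are concentrated. So, up to $o(1)$, this expectation is the probability of reading $\xi$ twice, given that a fixed set $U$ of variables forms two disjoint balls $(B,\mathbf z)$ and $(B,\mathbf z')$.

Consider the other clauses of $F^+$ that meet $U$. Whp each is banded and meets $U$ once. Their numbers, and their positions and signs at $U$, have a limiting law that does not involve the layers. Condition on these data and on the layers of their remaining variables $u_1,\dots,u_p$. These variables are independent and uniform in their layers outside $U$, and they have independent uniform signs $s_i$.

The clauses avoiding $U$ are independent of all this. They have the law of $F^+$ conditioned on $U$ being isolated, an event whose probability is bounded below. So $(*)$ holds for their Gibbs average $\langle\cdot\rangle_-$.

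The probability we want has the form $\mathbb E[\langle g_1\rangle_-/\langle g_0\rangle_-]$. Here $g_0>0$ and $g_1$ are functions of $(s_ix_{u_i})_{i\le p}$ that do not involve the layers. Approximate $1/\langle g_0\rangle_-$ uniformly by a polynomial in $\langle g_0\rangle_-$. This leaves expectations of functions of the vectors $(s_ix^1_{u_i},\dots,s_ix^\ell_{u_i})$, $i\le p$. Given the replicas, these vectors are independent, and by $(*)$ their laws do not depend on the layers in the limit. □

Now let $L\to\infty$ slowly with $n$. Let $\Theta_n$ be the empirical law of $(F,X)$ rooted at a variable, with random orders added and with layers and offsets forgotten. Along a subsequence, $\Theta_n$ converges in law to a random process $\Theta$. The claim gives:

$(**)$ *In any fixed layer, the empirical law of a ball with its spins and offsets is asymptotically that of $\Theta_n$ with independent offsets.*

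*Step 3: property (a).* The assignments that violate at least $t$ clauses have Gibbs probability at most $2^{nL}e^{-\beta t}/Z_\beta$. Also $\log Z_\beta=nL(\varphi(\rho^+,\beta)+o(1))$ whp. So whp the number of violated clauses per variable is at most
$$\rho^+-\mu(\rho^+)+\frac{\log2}\beta+o(1)\le\rho-\mu(\rho)+\varepsilon+o(1).$$
Thus $\Theta$ satisfies (a) almost surely.

*Step 4: property (b).* We use two standard facts. Relative entropy is lower semicontinuous under weak convergence. And if $Y_1,Y_2$ are conditionally independent given $Y_0$ under $\mathbb P_0$, then $I(Y_1;Y_2\mid Y_0)\le D(\mathbb P_1\|\mathbb P_0)$ under any $\mathbb P_1$.

Fix $A$, and let $a$ be an extra banded clause whose layer is uniform in $\{1,\dots,A\}$. Under $P_0$ sample $X$ from the Gibbs measure of $F^+$. Under $P_1$ sample it from that of $F^++a$. Let $V$ consist of the layer of $a$ and the decorated graph of $F+a$, rooted at $a$, with its spins. Let $\mathbb P_i$ be the limit law of $(\Theta_n,V)$ under $P_i$.

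Under $\mathbb P_0$, the $k$ branches at $a$ are independent samples of $\Theta$ with independent offsets, by $(**)$. Under $P_1$, the Mecke formula for Poisson processes identifies $a$ asymptotically with a uniform clause of $F$ in layers $1,\dots,A$. So under $\mathbb P_1$ we see the clause-rooted version of $\Theta$, with independent offsets and layer.

Since $dP_1/dP_0\le e^\beta$, we have $D(\mathbb P_1\|\mathbb P_0)\le\beta$. Hence the quantity in (b), averaged over $\Theta$, is at most $\beta$. So (b) holds with positive probability.

*Step 5: property (c).* Let $Y$ be the restriction of $X$ to the arc of layers $-\lfloor L/2\rfloor,\dots,0$. Let $a_1,\dots,a_\kappa$ be the clauses of $F'$ with layer in $\{1,\dots,A\}$, in random order. Whp $\kappa\ge0.9\,\eta An$, and we condition on this event. Given $\kappa$, these clauses are i.i.d. and independent of all other clauses.

They do not touch the arc. Given the other clauses and the spins in the $w$ layers at each end of the arc, the rest of $Y$ is independent of them, by the Markov property of the Gibbs measure.

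Let $\Theta_n^j$ list the frequencies of the first $j$ finite patterns in some enumeration. Its entropy is $o(n)$. Therefore, for each value of $\kappa$,
$$\sum_{i\le\kappa}I(a_i;F,Y,\Theta_n^j)\le I(a_1,\dots,a_\kappa;F,Y,\Theta^j_n)\le 2wn\log2+o(n).$$
As $a_1$ is independent of $\kappa$, it follows that $I(a_1;F,Y,\Theta^j_n)\le2w/(\eta A)$ for large $n$.

By the Mecke formula again, $(F,a_1,X)$ yields the limit $\mathbb P_1$. Replacing $a_1$ by an independent copy yields $\mathbb P_0$. Measure heights so that the root clause has its layer as its height, and erase from $V$ all spins of positive height. For large $n$, any fixed ball of what remains is determined by the root clause, $F$, $Y$ and the independent orders.

Apply lower semicontinuity, and then let $j$ and the radius tend to infinity. The erased versions of $\mathbb P_1$ and $\mathbb P_0$ have relative entropy at most $2w/(\eta A)$. The retained spins include all those at least $A$ below the root clause. So the quantity in (c), averaged over $\Theta$, is at most $2w/(\eta A)$. It decreases with $A$, so (c) holds almost surely.

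Some value of $\Theta$ therefore satisfies (a), (b) and (c). □

### 4.3 The Messages

Take a process from Lemma 1 and an integer $r$. We broadcast each spin along the tree. A node $u$ at distance $d(y,u)\le r$ from a variable $y$ sends $X_y$ along all its edges leading away from $y$, at time $2z(y)+d(y,u)$. Thus variables speak at even times and clauses at odd times.

The spins sent along an edge at one time form a letter. Order the letters at a node by time, breaking ties by the order of the edges. The value of a transcript is the spin of the variable at the end of its edge.

Given the decorated tree, let $\pi_e$ be the law of the transcript of the edge $e$. Let $P_v$ be the joint law of the transcripts at the node $v$. These laws satisfy (D1). The failure of (D2) is measured by
$$\lambda_v=\sum_{\text{incoming letters}}I(\text{letter};\ \text{earlier letters at }v\mid\text{earlier letters of its port}).$$

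**Lemma 2.** *If $r$ is large enough, then $\mathbb E\lambda_v\le2k\max(1,\rho)\beta/w$ at a root $v$ of either kind.*

**Proof.** Fix a direction $u\to v$ of the root edge. Let $M^r_{uv}(t)$ be the spins sent in that direction up to time $t$. Everything preceding the letter that $v$ receives from $u$ at time $t$ is contained in $M^r_{uv}(t-2)$ and $M^{r+1}_{vu}(t+1)$. So this letter contributes at most
$$\ell^r_t=I\big(M^r_{uv}(t);M^{r+1}_{vu}(t+1)\ \big|\ M^r_{uv}(t-2),M^r_{vu}(t-1)\big).$$

For collections of spins $U_0\subseteq U$ and $V_0\subseteq V$, the chain rule gives
$$I(U;V\mid U_0,V_0)=I(U;V)-I(U_0;V)-I(U;V_0)+I(U_0;V_0).\tag{2}$$
Put $J_r(t,t')=I(M^r_{uv}(t);M^{r+1}_{vu}(t'))$. As $r\to\infty$ it increases to a limit $J(t,t')$. By (b), $J(\infty,\infty)=I(X';X'')$ is almost surely finite. By (2) and monotonicity,
$$\ell_t^r\le J_r(t,t+1)-J_r(t-2,t-1).$$

These bounds telescope. The sum over all $t$ is at most $J(\infty,\infty)$. The sum over $t\le-A$ is at most $J(-A,1-A)$, which tends to 0 by (c). The sum over $t>A$ is at most $J(\infty,\infty)-J_r(A-1,A)$, which tends to 0 as $r$ and then $A$ tend to infinity.

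For fixed $t$, (2) shows that $\ell^r_t\to j(t,t+1)$, where
$$j(t,t')=J(t,t')-J(t-2,t')-J(t,t'-2)+J(t-2,t'-2)\ge0 .$$
Here $t$ and $t'$ range over the speaking times of $u$ and $v$. Hence
$$\limsup_{r\to\infty}\sum_t\ell^r_t\le\sum_tj(t,t+1),\qquad\text{while}\qquad\sum_{t,t'}j(t,t')\le I(X';X'').$$

Now vary the offset of the root edge and keep everything else fixed. The law of $X$ does not change, and all times on the variable's side shift by $2\Delta$. So the $w$ possible offsets select $w$ disjoint diagonals of one nonnegative array. By (b), $\mathbb E\sum_tj(t,t+1)\le\beta/w$.

By the reverse Fatou lemma, $\mathbb E\sum_t\ell^r_t\le2\beta/w$ for large $r$. It remains to sum over the edges at the root node, using unimodularity. Their mean number is $k$ or $k\rho$. □

### 4.4 Making the Protocol Exact

**Lemma 3.** *Let $Q$ be a law on the ordered letters of $d$ ports with classes $\pi_h$. Suppose that each incoming letter is drawn from the conditional law of $\pi_h$ given the history of its port. If every port marginal $Q_h$ is within total variation distance $\gamma^2\le1$ of $\pi_h$, then some device with these classes is within distance $(2d+1)\gamma$ of $Q$.*

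**Proof.** Assume $\gamma>0$, and fix conditional laws after null histories arbitrarily. Call a history $\tau$ of port $h$ *admissible* if $Q_h(\tau)\le(1+\gamma)\pi_h(\tau)$.

We generate the letters in order. The node starts *alive* with probability $1/(1+\gamma)$, and *dead* otherwise. Incoming letters are always drawn from the conditional laws of $\pi_h$.

Consider an outgoing letter at port $h$ after the history $\tau$. A live node proposes a letter $c$ according to $Q$. It emits $c$ if $\tau c$ is admissible, and otherwise it dies. Let $a(\tau c)$ be the total probability of producing $\tau c$ while alive. Then $a(\tau c)\le\pi_h(\tau c)$. A dead node, including one that has just died, emits $c$ with probability proportional to $\pi_h(\tau c)-a(\tau c)$.

By induction every history $\tau$ has probability exactly $\pi_h(\tau)$. So (D1) holds, and (D2) holds by construction.

Let $E_h$ be the event that some history at $h$ is inadmissible. Decomposing by the first such history gives $Q_h(E_h)\ge(1+\gamma)\pi_h(E_h)$. Therefore $Q_h(E_h)\le\gamma^2(1+\gamma)/\gamma\le2\gamma$. Outside $\bigcup_hE_h$ the new law is at least $Q/(1+\gamma)$, which gives the bound. □

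**Proof of Proposition 1.** Apply Lemma 1 with $\varepsilon/2$, and choose $r$ by Lemma 2. For $r_0>r$, let $\bar\pi_e$ and $\bar P_v$ be the conditional expectations of $\pi_e$ and $P_v$ given the balls of radius $r_0$ and $r_0+1$, respectively. The class of $e$ is $\bar\pi_e$.

Define $Q_v$ by drawing outgoing letters from the conditional laws of $\bar P_v$, and incoming letters from those of $\bar\pi_e$. As $r_0\to\infty$, martingale convergence gives $\bar\pi_e\to\pi_e$ and $\bar P_v\to P_v$ almost surely. The chain rule then gives $D(P_v\|Q_v)\to\lambda_v$.

By Pinsker's inequality and Lemma 3, we obtain devices $Q'_v$, determined by the balls, with
$$\limsup_{r_0\to\infty}\|Q'_v-P_v\|_{TV}\le\min\{1,(2\deg v+2)\lambda_v^{1/4}\}.$$
Neither $\beta$ nor the degree distribution depends on $w$. So the expectation of the right side tends to 0 as $w\to\infty$, even after multiplication by $\deg v$.

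Under $P_v$, the values at a variable are all equal, and the values at a clause obey Lemma 1(a). Taking $w$ large, then $r$, then $r_0$, gives (1). □

## 5 Proof of Concentration

A *library* is a finite set of devices. A *system* is a set of nodes, each carrying a device of the library with at least one port. Among its ports, $N$ variable ports and $N$ clause ports are divided into blocks containing $K$ ports of each kind. At most $N$ further ports are spare.

Let $\mathcal E$ be the set of the $NK$ pairs formed by a variable port and a clause port of the same block. A pair is *compatible* if its two ports have the same class.

A *labeling* $\omega$ gives each node $v$ an element $\omega_v$ of the support of its device $Q_v$. It thereby gives each port $h$ a transcript $\omega_h$. Consider the following counts:

- the number of nodes with a given device and label;
- the number of ports with a given block, kind, class and transcript.

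We call $\omega$ **$\eta$-faithful** if the absolute deviations of all these counts from their means under $\prod_vQ_v$ sum to at most $\eta N$.

**Proposition 2.** *Fix a library and $\varepsilon,C>0$, and let $K$ be large enough. In any system, let $\sigma\subseteq\mathcal E$ be a uniform perfect matching. With probability at least $1-e^{-CN}$, some $\varepsilon$-faithful labeling has $\omega_h=\omega_{h'}$ on all but $\varepsilon N$ of the compatible pairs $hh'$ of $\sigma$.*

We prove this with $5\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon<1/2$. Suppose that it fails along a sequence of systems with $K\to\infty$. Then the set $\mathcal A$ of bad matchings has probability at least $e^{-CN}$. All asymptotics in Sections 5.1–5.3 refer to this sequence.

### 5.1 The Upper Tail

For a compatible pair $e=hh'$ of class $\pi$, put $\phi_e(\omega)=\mathbf 1\{\omega_h=\omega_{h'}\}/\pi(\omega_h)$. For a matching $S\subseteq\mathcal E$ of compatible pairs, put
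$$W_S(\omega)=\prod_vQ_v(\omega_v)\prod_{e\in S}\phi_e(\omega),\qquad Z(S)=\sum_\omega W_S(\omega).$$
Running $r$ independent copies of every class and device gives another library, the *$r$-th power*. Its partition function is $Z(S)^r$.

**Lemma 4.** *For every fixed $r$, $\ \sum_SK^{-|S|}Z(S)^r\le4^Ne^{o(N)}$.*

**Proof.** Passing to a power, we may take $r=1$. Fix the set of ports covered by $S$, for which there are at most $4^N$ choices. Divide it into *cells* by block and class. At most $K^{|S|}$ matchings cover this set. So it suffices to show that the mean of $Z(S)$ is at most $e^{o(N)}$ when each cell is matched uniformly.

Fix $\omega$ and a cell of class $\pi$. The mean of $\prod\phi_e$ over the cell is zero unless its two sides have the same empirical law $\nu$ of transcripts. In that case the standard lower bound on a multinomial coefficient shows that the mean is at most
$$(K+1)^{O(1)}\prod_{\text{variable ports }h}\frac{\nu(\omega_h)}{\pi(\omega_h)}=(K+1)^{O(1)}\prod_{\text{all ports }h}\frac{\nu^{\rm in}(\omega_h)}{\pi^{\rm in}(\omega_h)} .$$
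Here $\nu^{\rm in}(\omega_h)$ is the product, over the letters incoming at $h$, of their conditional probabilities under $\nu$ given the port history. The factor $\pi^{\rm in}$ is defined likewise. The equality holds because every letter is incoming on exactly one side, and both sides carry the same multiset of transcripts.

Now fix $\nu$ for every cell and sum over all labelings. The sum factors over the nodes. By (D1) and (D2), multiplying $Q_v$ by the ratios $\nu^{\rm in}/\pi^{\rm in}$ only replaces some of its conditional laws by others. So each node contributes at most 1.

There are $O(N/K)$ cells, each with $(K+1)^{O(1)}$ choices of $\nu$. The total is at most $\exp(O(N\log K/K))=e^{o(N)}$. □

### 5.2 Reduction to a Bounded Number of Rounds

Fix integers $T$ and $B>2$, and put $\ell=\lfloor(1-\varepsilon)N/T\rfloor$. A *strategy* builds matchings $\emptyset=G_0\subseteq\dots\subseteq G_T$ in $T$ rounds. Round $j$ has three steps.

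1. Depending arbitrarily on the past, choose numbers $\theta_e\in[0,\frac12]$ for $e\in\mathcal E$. They must vanish on incompatible pairs and on pairs touching $G_j$.
2. Draw $B\ell$ independent uniform *proposals* from $\mathcal E$. Mark each proposal $e$ independently with probability $\theta_e$.
3. Call a proposal *unblocked* if it shares no port with an earlier proposal of the round. Add the marked unblocked proposals to $G_j$ to obtain $G_{j+1}$.

**Lemma 5.** *For some $T$ and $B$ depending only on $C$ and $\varepsilon$, a strategy can be coupled with a random $\sigma\in\mathcal A$ so that the expected number of compatible pairs in $\sigma\setminus G_T$ is at most $2\varepsilon N$ for large $N$.*

**Proof.** Let $\sigma$ be uniform in $\mathcal A$, and list its pairs $e_1,\dots,e_N$ in random order. Let $p_t$ be the conditional law of $e_{t+1}$ given $e_1,\dots,e_t$. Put
$$g_t=\log|\mathcal E|-H(e_{t+1}\mid e_1,\dots,e_t)\ge0 .$$
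By exchangeability $g_t$ is nondecreasing. Moreover,
$$\sum_{t<N}g_t=N\log(NK)-\log|\mathcal A|-\log N!\le(C+2)N .$$
So $g_t\le g:=(C+2)/\varepsilon$ for $t\le(1-\varepsilon)N$.

For $j\ell\le t<(j+1)\ell$, generate $(e_{t+1},e'_{t+1})$ from a maximal coupling of $p_t$ and $p=p_{j\ell}$. Given the earlier rounds, the pairs $e'$ of round $j$ are i.i.d. with law $p$.

Exchangeability gives $\mathbb E\,D(p_t\|p_{j\ell})=g_t-g_{j\ell}$, and these numbers sum over all rounds to at most $\ell g$. By Pinsker and Cauchy–Schwarz, the expected number of $t$ with $e_t\ne e'_t$ is at most $N\sqrt{g/T}$.

Call $e$ *heavy* if $|\mathcal E|p(e)>B/2$. The expected $p$-mass of the heavy pairs is at most $(g+1)/\log(B/2)$. Put $\theta^0_e=0$ for heavy $e$, and $\theta^0_e=|\mathcal E|p(e)/B$ otherwise.

Make each of the $B\ell$ trials of the round *active* independently with probability $1/B$. An active trial takes the next unused $e'$ of the round, or a fresh sample from $p$ if none is left. If that pair is not heavy, it becomes a marked proposal. Every other trial makes an unmarked proposal, with law proportional to $1-\theta^0$.

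The resulting proposals are independent and uniform, and they are marked with probabilities $\theta^0$. Erasing the marks on incompatible pairs and on pairs touching $G_j$ gives a strategy.

The expected number of marked proposals that are blocked is at most $T\ell\cdot2B\ell/N\le2NB/T$. The expected numbers of unused pairs $e'$ and of fresh samples are $O(T\sqrt\ell)=o(N)$. A pair of $G_T$ outside $\sigma$ comes from a disagreement $e_t\neq e'_t$ or from a fresh sample, and it obstructs at most two pairs of $\sigma$. Counting also the last $N-T\ell$ pairs, the expected loss is at most
$$\varepsilon N+3N\sqrt{g/T}+\frac{N(g+1)}{\log(B/2)}+\frac{2NB}T+o(N).$$
Choose $B$ large, and then $T$. □

### 5.3 Faithful Labelings Survive Every Round

A fixed matching $S$ lies among the proposals with probability at most $(B/K)^{|S|}$. So Lemma 4, with an arbitrarily large $r$, gives
$$\Pr\big(Z(S)>e^{\gamma N}\text{ for some }S\subseteq G_T\big)=e^{-\omega(N)}\qquad\text{for every }\gamma>0.\tag{3}$$
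This holds for every strategy and every fixed power of the library.

We also need a lower bound on a first moment. For a $K\times K$ matrix $A$ with row means $r_i$ and column means $c_j$, put
$$\operatorname{imb}(A)=\sum_i|r_i-1|+\sum_j|c_j-1| .$$

**Lemma 6.** *If all entries of $A$ are at least $\frac12$, and $M$ is a uniform matching of any given size between rows and columns, then*
$$\mathbb E\prod_{ij\in M}A_{ij}\ge\exp\big(-\sqrt{8K\operatorname{imb}(A)}\big).$$

**Proof.** Friedland [F82] proved that, among doubly stochastic matrices, the constant matrix minimizes the sum of the subpermanents of any given order. So the expectation is at least 1 for every nonnegative matrix whose row and column means are all 1.

We round $A$ to such a matrix as in [AWR17]. Put $\tilde A_{ij}=A_{ij}/(\max(r_i,1)\max(c_j,1))$. Its row and column means are $1-x_i$ and $1-y_j$, where $x_i,y_j\ge0$ and $\sum x_i=\sum y_j=\xi\le\operatorname{imb}(A)$. If $\xi=0$ we are done, since $\tilde A\le A$.

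Otherwise $A'_{ij}=\tilde A_{ij}+Kx_iy_j/\xi$ has all means equal to 1. With $b=\sqrt{2K/\xi}$ we have $A'_{ij}\le A_{ij}(1+bx_i)(1+by_j)$. Thus $\prod_MA'\le e^{2b\xi}\prod_MA$ for every matching $M$, and $2b\xi=\sqrt{8K\xi}$. □

**Lemma 7.** *Fix a strategy and $j\le T$. For every power of the library and every $\eta>0$, whp there is $S\subseteq G_j$ with $|G_j\setminus S|\le\eta N$ such that the $\eta$-faithful labelings have total $W_S$-weight at least $e^{-\eta N}$.*

**Proof.** We use induction on $j$, for all powers at once. For $j=0$ the weight is the product law $\prod_v Q_v$. Nodes have boundedly many ports, so the expected total deviation is $O(\sqrt N+N/\sqrt K)=o(N)$.

For the step from $j$ to $j+1$, fix a power and call it the library. Let $\phi_*\ge1$ bound all its factors $\phi_e$. Constants in $O(\cdot)$ may depend on this library and on $B$. Take a small $\gamma<1/8$, then a large integer $s$ and a small $\gamma'\le\gamma$.

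Condition on the past, including the numbers $\theta$ of round $j$. By induction for the $s$-th power, whp there is $S\subseteq G_j$ with $|G_j\setminus S|\le\gamma'N$ such that the $\gamma'$-faithful tuples $(\omega^1,\dots,\omega^s)$ have weight at least $e^{-\gamma'N}$.

*Selecting a replica.* For a labeling $\omega$, define in each block the matrix
$$A_{hh'}=1+\theta_{hh'}(\phi_{hh'}(\omega)-1)\ge\tfrac12,$$
with entry 1 on incompatible pairs. Let $\operatorname{imb}(\omega)$ be the sum of $\operatorname{imb}(A)$ over the blocks.

Fix a port $h$ of class $\pi$. For $\tau$ in the support of $\pi$, define a vector on the ports $h'$ compatible with $h$ in its block by
$$f^i_\tau(h')=\mathbf 1\{\omega^i_{h'}=\tau\}/\pi(\tau)-1 .$$
Use the inner product $(f,f')=\frac1K\sum_{h'}f(h')f'(h')$. The term of $h$ in $\operatorname{imb}(\omega^i)$ is at most $\sum_\tau|(\theta_{h\cdot},f^i_\tau)|$.

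Let $d$ be the total deviation of the tuple's port counts in this block. The Gram matrix of $f^1_\tau,\dots,f^s_\tau$ has diagonal entries $O(1)$. Its other entries are $O(d/K)$, since they have mean zero under the product law. Its norm is therefore $O(1+sd/K)$, and so
$$\frac1s\sum_{i\le s}(\theta_{h\cdot},f^i_\tau)^2=O\Big(\frac1s+\frac dK\Big).$$

The numbers $d$ sum to at most $\gamma'N$ over the blocks. Summing over $h$ and $\tau$ and using Cauchy–Schwarz,
$$\frac1s\sum_{i\le s}\operatorname{imb}(\omega^i)=O\big(N\sqrt{1/s+\gamma'}\big)\le\gamma^2N$$
for a suitable choice of $s$ and $\gamma'$.

Let $\mathcal G$ be the set of $\gamma$-faithful labelings with $\operatorname{imb}(\omega)\le\gamma^2N$. The components of a faithful tuple are faithful, so every $\gamma'$-faithful tuple has a component in $\mathcal G$. Hence
$$e^{-\gamma'N}\le s\,W_S(\mathcal G)\,Z(S)^{s-1}.$$
By (3), whp $Z(S)\le e^{\gamma N/s}$, and then $W_S(\mathcal G)\ge e^{-3\gamma N}$.

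*Playing the round.* Put $M=G_{j+1}\setminus G_j$ and $Y=W_{S\cup M}(\mathcal G)$. By symmetry, the unblocked proposals form independent uniform matchings in the blocks, given their sizes. Averaging over the marks turns the factor of each unblocked proposal $e$ into $A_e$. By Lemma 6 and Cauchy–Schwarz over the blocks,
$$\mathbb E Y\ge W_S(\mathcal G)\,e^{-\sqrt8\,\gamma N}\ge e^{-6\gamma N}.$$

Always $Y\le\phi_*^N$. By (3) and Markov's inequality, whp the past is such that $Y>e^{\gamma N}$ has conditional probability at most $(e\phi_*)^{-N}$. Then
$$e^{-6\gamma N}\le e^{-7\gamma N}+e^{\gamma N}\Pr(Y\ge e^{-7\gamma N})+e^{-N}.$$
So $\Pr(Y\ge e^{-7\gamma N})\ge e^{-8\gamma N}$ for large $N$.

*Raising the probability.* Define
$$\Psi=\max_{M'\subseteq M}\big[\log W_{S\cup M'}(\mathcal G)-|M\setminus M'|\big]\ \ge\ \log Y .$$
Adding or deleting one pair of $M$ changes $\Psi$ by at most $\max(1,\log\phi_*)$. Changing one proposal and its mark changes at most six pairs of $M$. So $\Psi$ has bounded differences in at most $BN$ independent variables.

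We know that $\Pr(\Psi\ge-7\gamma N)\ge e^{-8\gamma N}$. McDiarmid's inequality, used on both tails, gives $\Psi\ge-O(\sqrt\gamma)N$ whp.

By (3), whp the maximizing $M'$ has $W_{S\cup M'}(\mathcal G)\le e^{\gamma N}$. Therefore $|M\setminus M'|=O(\sqrt\gamma)N$ and $W_{S\cup M'}(\mathcal G)\ge e^{-O(\sqrt\gamma)N}$. For small enough $\gamma$, the matching $S\cup M'$ is as required. □

**Proof of Proposition 2.** Take the strategy of Lemma 5. With probability at least $\frac12$, the matching $G_T$ contains all but $4\varepsilon N$ of the compatible pairs of $\sigma\in\mathcal A$. By Lemma 7, whp some $\varepsilon$-faithful labeling agrees on all but $\varepsilon N$ pairs of $G_T$. The two events can occur together, which contradicts the definition of $\mathcal A$. □

### 5.4 Proof of the Theorem

Take the rules of Proposition 1 with accuracy $\varepsilon/4$. Retain a finite set of the decorated balls around nodes. The library consists of their devices, together with trivial one-port devices whose transcript is empty.

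In a decorated formula, call a node *retained* if its ball is retained, and give it the corresponding device. Put a trivial device on each port of every other node, and ignore isolated variables. An edge between two retained nodes is then compatible. Define the *score* of the decorated formula as
$$\sum_{\text{retained clauses }a}\Pr(\text{values satisfy }a)\ -\sum_{\text{retained variables }v}\deg(v)\Pr(\text{values at }v\text{ differ})\ -\sum_{\text{other variables }v}\deg(v),$$
where the probabilities come from the devices.

The last sum equals $km$ minus the total degree of the retained variables. So the score is a linear function of $m$ and of finitely many ball counts. Retain enough balls, put $R=r_0+2$, and take $\delta\le\rho/2$ small. By (1), every $(\rho,R,\delta)$-typical formula then has expected score at least $(\mu(\rho)-\varepsilon/2)n$ under a random decoration. Some decoration attains this. Note that the library, $R$ and $\delta$ do not depend on $C$.

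Now consider a shuffle. We may assume $|m/n-\rho|\le\delta$, since otherwise no signing is typical. The variable ports are the occurrences in the original skeleton, and the clause ports are the positions. There are at most $e^{C'n}$ ways to place devices on the nodes and to number their ports, where $C'$ depends only on $k$, $\rho$ and the library.

Take $K=K_0^2$ with $K_0$ large. Cut each group of positions into blocks of size $K_0$ and a smaller remainder. Condition on the set of occurrences sent to each block and on the contents of the remainders. The remainders contain at most $km/K_0$ positions, and we declare their ports spare. What is left is a uniform matching as in Proposition 2, with $N\ge k\rho n/4$.

Apply Proposition 2 with a small accuracy $\varepsilon'$ and with failure probability at most $e^{-(C+C')n}$. With probability at least $1-e^{-Cn}$, its conclusion holds for all placements at once.

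On that event, take any typical signing, decorate it as above, and take the labeling supplied for its placement. Give each retained variable the value at its first port, and set the other variables arbitrarily. A retained clause that is satisfied by the values at its own ports is satisfied by this assignment, unless one of its edges

- is spare or has unequal transcripts,
- leads to a variable that is not retained, or
- leads to a variable whose values differ.

By faithfulness, the number of satisfied clauses is at least the score minus $O(\varepsilon'+1/K_0)\,n$. This is at least $(\mu(\rho)-\varepsilon)n$ for small $\varepsilon'$ and large $K_0$. □

## 6 Value Approximation Algorithms

**Corollary 1.** *For every $k\ge2$ and $\varepsilon>0$ there is a linear time algorithm that outputs a number $m^*(F)$ and has the following properties at every fixed density $\rho>0$.*

1. *For a random formula, whp $m^*(F)\le m(F)\le(1+\varepsilon)m^*(F)$.*
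2. *With probability $1-e^{-\omega(n)}$, a random skeleton has $m^*(F)\le m(F)$ for all of its signings.*

**Proof.** Two lower bounds on $m(F)$ are always valid. One is $1-2^{-k}$ times the number of clauses with distinct variables. The other is the number of clauses containing a variable that occurs only once.

The first has ratio $1+\varepsilon$ whp above some density $\rho_1$, by the union bound used in [FK07]. The second is whp at least $(e^{-k\rho}-o(1))m$, so it has ratio $1+\varepsilon$ below some density $\rho_0>0$.

For each $\rho\in[\rho_0,\rho_1]$, apply the Theorem with a small accuracy $\varepsilon'$, and shrink $\delta$ to at most $\varepsilon'$. Choose a test that checks whether $m/n$ and finitely many ball frequencies lie in open rational intervals around their limits, so that passing implies typicality. Attach to the test a rational number $c\in[\mu(\rho)-2\varepsilon',\mu(\rho)-\varepsilon']$.

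Random formulas of all densities near $\rho$ pass this test whp. By compactness, finitely many tests cover $[\rho_0,\rho_1]$. The algorithm is:

1. Compute the two elementary lower bounds.
2. Run the tests, and record $cn$ for each test that is passed.
3. Output the largest of these numbers.

The tested balls have bounded size, so the running time is linear. The law of a random skeleton is invariant under the shuffle with a single group, whose size tends to infinity. So the Theorem applies with every $C$, which gives the second property. The first follows for small $\varepsilon'$, because $\mu$ is 1-Lipschitz and $\mu(\rho)\ge\rho_0/2$ on this interval. □

The finite table of tests is built into the algorithm. We do not show how to compute it from $\varepsilon$.

**Corollary 2.** *Let $\nu_n$ be distributions on formulas whose relative entropy with respect to the random formula of fixed density $\rho$ is $O(n)$. Suppose that, for all $R$ and $\delta>0$, their samples are whp $(\rho,R,\delta)$-typical. Then whp $m(F)\ge(\mu(\rho)-o(1))n$ under $\nu_n$.*

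**Proof.** Let $P$ be the law of the random formula. For any event $E$ we have $\nu_n(E)\le(D(\nu_n\|P)+\log2)/\log(1/P(E))$. Apply this to the event that $F$ is typical and $m(F)<(\mu(\rho)-\varepsilon)n$. By the Theorem it has $P(E)=e^{-\omega(n)}$. □

So no hidden structure of relative entropy $O(n)$ can lower the optimum by a linear amount without showing in the local statistics. For 3SAT we have $\mu(\rho)=\rho$ up to the satisfiability threshold $4.2667\ldots$ [AV26]. In that whole range, the algorithm vouches for an assignment satisfying all but an $\varepsilon$ fraction of the clauses, in the sense of Corollary 1, without searching for one.

## 7 Further Research

Our argument gives no explicit rate in $e^{-\omega(n)}$. It is natural to ask whether the bound $n^{-\Omega(n)}$ holds.

We also do not know whether the shuffle can be removed. Does every sufficiently typical 3SAT formula have optimum at least $(\mu(\rho)-\varepsilon)n$? If not, can some additional polynomial time test exclude the exceptions? Either would give a value approximation scheme that never overestimates.
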